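# A mean of time warping functions that commutes with composition and inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template estimation for curves with phase variability needs a center for a sample of time warping functions. Cleveland, Zhao and Wu (2018) use the band depth median because it commutes with both composition and inversion. We ask how precise a center with these two properties can be. If it is symmetric in the observations and either monotone or uniformly continuous, it must be the pointwise median, whose Gaussian efficiency is $2/\pi$. Plain continuity allows efficiency one. On samples whose relative warpings have dense orbits, we construct a continuous, homeomorphism-valued mean with both properties, using the zero-drift coordinates of Deroin, Kleptsyn, Navas and Parwani. In Gaussian one-parameter groups of warpings it attains the Cramér–Rao bound for every $n\ge3$. For smooth random warpings with bounded logit displacement and regular marginals, we prove strong consistency and root-$n$ asymptotic normality. Under the same conditions, the error of the deepest observation can be bounded below by a negative power of $\log n$.

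*Keywords:* Functional data analysis; Template estimation; Time warping; Band depth; Bi-invariant mean

## 1. Introduction

Registration recovers the warpings of a set of curves only relative to each other. A template is obtained by choosing a center for these warpings. Cleveland et al. (2018) study this choice in the model

$$f_i(t)=c_i\,(g\circ\gamma_i)(t)+e_i,\qquad t\in[0,1],\quad i=1,\dots,n,\tag{1}$$

with template $g$, warpings $\gamma_i$, scalings $c_i>0$ and translations $e_i$. Their analysis rests on two identities for the center $T$:

$$T(\gamma_1\circ h,\dots,\gamma_n\circ h)=T(\gamma_1,\dots,\gamma_n)\circ h,\tag{2}$$

$$T(\gamma_1^{-1},\dots,\gamma_n^{-1})=T(\gamma_1,\dots,\gamma_n)^{-1}.\tag{3}$$

The first removes the dependence on the reference curve, and the second removes the dependence on the direction of alignment. They show that the band depth median (López-Pintado and Romo, 2009) satisfies both, while the Fisher–Rao Karcher median violates (3).

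Ordinary averaging also violates (3). This is why the normalizations $E\gamma=\mathrm{id}$ and $E\gamma^{-1}=\mathrm{id}$ of mean-based registration (see Tang and Müller, 2008; Dupuy et al., 2011) generally define different templates. Pennec and Arsigny (2013) obtain both identities for concentrated data on finite-dimensional Lie groups. Their mean uses group logarithms, which typical diffeomorphisms do not have (Kopell, 1970). Depth-based template estimators, from Arribas-Gil and Romo (2012) to Arribas-Gil and López-Pintado (2026), select one observation. One might therefore suspect that (2) and (3) rule out averaging.

We show that they do rule it out for monotone or uniformly continuous centers (Theorem 1). This parallels the characterization of order statistics of real numbers by ordinal invariance (Marichal, 2002; Chambers, 2007), but here the center is not assumed to act pointwise.

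We then show that they do not rule it out in general. For a sample with dense orbits, the two time axes can be reparametrized so that the warpings *and* their inverses average to the identity. This defines a continuous mean satisfying (2) and (3) (Theorem 2). For a fixed sample, the reparametrization comes directly from the theory of symmetric random walks on the line of Deroin et al. (2013). Our contributions are its use as a mean and the resulting statistical theory. The main step is a central limit theorem (Theorem 3). Its difficulty is that the time scales are themselves estimated, as infinite stationary measures of a null recurrent chain.

Section 2 states the lower bound, the construction and the large sample theory. Section 3 compares the estimators in three examples, Section 4 treats outliers, and Section 5 concludes. The longer proofs are in the Appendices.

## 2. Methods

### 2.1. Centers of time warping functions

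Let $G$ be the group of increasing homeomorphisms of $[0,1]$, with the uniform topology. Let $\Gamma\subset G$ be the subgroup of $C^1$ diffeomorphisms. We write $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)$ and apply group operations to each component.

**Definition 1.** Let $D\subset G^n$ be closed under permutations, inversion, and right composition with elements of $\Gamma$. A **center** on $D$ is a permutation invariant map $T:D\to G$ satisfying (3), and (2) for all $h\in\Gamma$.

The two identities together give $T(h\circ\boldsymbol\gamma)=h\circ T(\boldsymbol\gamma)$. A center is **monotone** if $\gamma_i\le\gamma_i'$ for all $i$ implies $T(\boldsymbol\gamma)\le T(\boldsymbol\gamma')$.

Uniform continuity refers to the following distance. As in the boxplot of Cleveland et al. (2018), rotate the graph of $\gamma$ clockwise by $\pi/4$. This gives a 1-Lipschitz function $\lambda_\gamma$ on $[0,\sqrt2]$, and we put $d(\gamma,\gamma')=\|\lambda_\gamma-\lambda_{\gamma'}\|_\infty$. The distance $d$ is invariant under inversion and induces the topology of $G$.

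### 2.2. A lower bound

**Theorem 1.** *Suppose that $D\subset\Gamma^n$ contains a sample whose $n$ values at some time are distinct. Let $T$ be a center on $D$ that is monotone or uniformly continuous for $d$. Then $n$ is odd and*

$$T(\boldsymbol\gamma)(t)=\operatorname{median}\{\gamma_1(t),\dots,\gamma_n(t)\}\qquad\text{for all }\boldsymbol\gamma\in D,\ t\in[0,1].$$

The proof is in Appendix A. The next construction shows that uniform continuity cannot be weakened to continuity.

### 2.3. The balanced mean

**Definition 2.** Increasing homeomorphisms $\varphi,\psi:(0,1)\to\mathbb R$ are **balanced clocks** for $\boldsymbol\gamma$ if

$$\frac1n\sum_{i=1}^n\psi\circ\gamma_i=\varphi,\qquad \frac1n\sum_{i=1}^n\varphi\circ\gamma_i^{-1}=\psi.\tag{4}$$

The **balanced mean** is $M(\boldsymbol\gamma)=\psi^{-1}\circ\varphi$. For a law $P$ on $G$, the clocks and the mean $M_P$ are defined with expectations in place of averages.

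Equivalently, the maps $\psi\circ\gamma_i\circ\varphi^{-1}$ of the line average to the identity, and so do their inverses.

**Definition 3.** A sample is **minimal** if every orbit in $(0,1)$ of the group generated by the maps $\gamma_j^{-1}\circ\gamma_i$ is dense.

For smooth warpings, minimality only requires avoiding two coincidences.

**Proposition 1.** *Let $n\ge3$ and let $\gamma_1,\dots,\gamma_n\in\Gamma$ be $C^2$. Suppose that there is no $t\in(0,1)$ at which all $\gamma_i(t)$ agree, and that two of the numbers $\log(\dot\gamma_i(0)/\dot\gamma_1(0))$ are linearly independent over $\mathbb Q$. Then the sample is minimal.*

**Theorem 2.** *On the set of minimal samples in $G^n$, the following hold.*

*(a) Balanced clocks exist and are unique up to a common increasing affine map.*

*(b) $M$ is a center, and (2) holds for all $h\in G$. The graph of $M(\boldsymbol\gamma)$ lies in the band of the sample.*

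*(c) $M$ is continuous.*

*(d) Starting from $\varphi_0=\mathrm{id}$, put*

$$\psi_k=\frac1n\sum_i\varphi_k\circ\gamma_i^{-1},\qquad \varphi_{k+1}=\mathrm{id}+\frac1n\sum_i\psi_k\circ\gamma_i .$$

*Then $\psi_k^{-1}\circ\varphi_k\to M(\boldsymbol\gamma)$ uniformly.*

Some restriction on the samples is unavoidable.

**Proposition 2.** *For $n\ge3$, no continuous center on all of $\Gamma^n$ agrees with $M$ on the minimal samples.*

These three statements are proved in Appendix B.

### 2.4. Template estimation and large sample theory

We change one step of Algorithm 1 of Cleveland et al. (2018).

**Algorithm 1.**

1. Align each $f_i$ to $f_1$, obtaining warpings $\gamma_i^*$.
2. Compute $\bar\gamma=M(\gamma_1^*,\dots,\gamma_n^*)$ by Theorem 2(d).
3. Return $\hat g=\frac1n\sum_i f_i\circ\gamma_i^*\circ\bar\gamma^{-1}$.

As in their consistency proof, we assume exact alignment, $\gamma_i^*=\gamma_i^{-1}\circ\gamma_1$. Write $M_n=M(\gamma_1,\dots,\gamma_n)$. Then (2) and (3) give $\bar\gamma=M_n^{-1}\circ\gamma_1$, so

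$$\hat g=\bar c\,(g\circ M_n)+\bar e.\tag{5}$$

The logit scale $x=\log(t/(1-t))$ identifies $G$ with the increasing homeomorphisms of $\mathbb R$. Let $\gamma,\gamma_1,\gamma_2,\dots$ be independent with law $P$. We assume that for some constants $0<c_0\le1\le B$:

- **(A1)** In the logit scale, $|\gamma(x)-x|\le B$ for all $x$, almost surely.
- **(A2)** In the logit scale, $F(x,y)=P(\gamma(x)\le y)$ is $C^1$ on $\mathbb R^2$. The functions $\partial_yF$ and $-\partial_xF$ are bounded, and are at least $c_0$ when $|x-y|\le c_0$.
- **(A3)** On $[0,1]$, $\gamma$ is almost surely a $C^2$ element of $\Gamma$. The slopes $\dot\gamma(0)$ and $\dot\gamma(1)$ have atomless laws.

The two derivatives in (A2) are the densities of $\gamma(x)$ and $\gamma^{-1}(y)$. No symmetry or finite-dimensional structure is assumed.

**Theorem 3.** *Assume (A1)–(A3).*

*(a) $P$ has balanced clocks, unique up to a common increasing affine map. The mean $M_P$ is a $C^1$ diffeomorphism of $(0,1)$.*

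*(b) Almost surely, the sample is minimal for all large $n$, and $M_n\to M_P$ uniformly on $[0,1]$.*

*(c) For each compact $J\subset(0,1)$ we have $\sup_J|M_n-M_P|=O_P(n^{-1/2})$. Uniformly in $t\in J$,*

$$\sqrt n\,\{M_n(t)-M_P(t)\}=\frac1{\sqrt n}\sum_{i=1}^n \mathrm{IF}(t,\gamma_i)+o_P(1),$$

*where $\mathrm{IF}(t,\gamma)$ has mean zero and is bounded uniformly over $t\in J$. In particular, the finite-dimensional distributions are asymptotically normal.*

The proof is in Appendix C.

Suppose also that the triples $(\gamma_i,c_i,e_i)$ are i.i.d., that $c_i$ and $e_i$ are integrable, and that $g$ is continuous. Then (5) gives $\hat g\to E(c_1)\,g\circ M_P+E(e_1)$ uniformly, almost surely. If $g$ is differentiable and $c_i,e_i$ have finite variances, the delta method gives root-$n$ asymptotic normality at each $t\in(0,1)$. The identifying condition $M_P=\mathrm{id}$ takes the place of the condition on the population band depth median.

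## 3. Results

Below, the sample band depth median is the deepest observation, as in López-Pintado and Romo (2009).

### 3.1. Example 1: a one-parameter group

Fix an increasing homeomorphism $\chi:(0,1)\to\mathbb R$ and let $\Phi_\theta=\chi^{-1}(\chi+\theta)$. The logit gives a subgroup of $\Gamma$. The choice $\chi(t)=-\log(-\log t)$ gives the power warpings simulated by Cleveland et al. (2018).

Let $\gamma_i=\Phi_{\theta_i}$, with $\theta_i$ independent $N(\theta,\sigma^2)$. For $n\ge3$, the differences $\theta_i-\theta_j$ almost surely generate a dense subgroup of $\mathbb R$, so the sample is minimal. The clocks $\psi=\chi$ and $\varphi=\chi+\bar\theta$ solve (4). Hence

$$M(\Phi_{\theta_1},\dots,\Phi_{\theta_n})=\Phi_{\bar\theta}.\tag{6}$$

The estimate $\bar\theta$ is unbiased and attains the Cramér–Rao bound $\sigma^2/n$.

These curves are ordered, so for odd $n$ the band depth median is $\Phi_{\operatorname{median}\theta_i}$, with asymptotic variance $\pi\sigma^2/(2n)$. For the logit family, every center covered by Theorem 1 returns this same curve.

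**Table 1.** Comparison of centers.

| Center | Property (2) | Property (3) | Efficiency in Example 1 |
|---|---|---|---|
| Karcher median | yes | no | not considered |
| Band depth median | yes | yes | $2/\pi$ |
| Any center in Theorem 1 | yes | yes | $2/\pi$ |
| Balanced mean | yes | yes | $1$ |

### 3.2. Example 2: small warpings of arbitrary shape

The gain is not confined to one-parameter groups. Let $\boldsymbol\gamma^\sigma$ be minimal samples with

$$\gamma_i^\sigma(t)=t+\sigma X_i(t)+o(\sigma)\qquad(\sigma\downarrow0)$$

uniformly near $t_0\in(0,1)$, where the $X_i$ are continuous. Suppose that the differences $X_i(t_0)-X_j(t_0)$ generate a dense subgroup of $\mathbb R$. Then

$$M(\boldsymbol\gamma^\sigma)(t_0)=t_0+\sigma\bar X(t_0)+o(\sigma).$$

To prove this, take $\chi$ with $\chi(t)=t-t_0$ near $t_0$, and conjugate the sample by $\chi/\sigma$. The conjugated maps converge locally uniformly to the translations by $X_i(t_0)$. The claim follows from (6) and Theorem 2(b), (c).

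The pointwise median has first-order term $\operatorname{median}_iX_i(t_0)$. For i.i.d. Gaussian processes $X_i$ that are nondegenerate at $t_0$, the variance ratio of the two first-order terms again tends to $2/\pi$.

### 3.3. Example 3: the cost of selecting an observation

Let $b:\mathbb R\to[0,1]$ be smooth and supported in $(0,1)$, with maximum 1. Let $b_j$ be its affine rescaling to $(\frac1{j+1},\frac1j)$. In the logit scale put

$$\gamma(x)=x+\theta+W(x),\qquad W=\varepsilon\sum_{j\ge1}j^{-5}U_jb_j .$$

Here $\theta$ has density $(1-|\theta|)_+$, the $U_j$ are uniform on $[-1,1]$, and all are independent. The function $W$ is $C^2$. For small $\varepsilon$ we have $|W|\le\frac14$ and $|\dot W|\le\frac12$. Conditioning on $W$ shows that (A1)–(A3) hold with $c_0=\frac14$. So the balanced mean has uniform error $O_P(n^{-1/2})$ on $0\le x\le1$.

Now fix any target $h\in G$. Put $N=\lceil2\log_2n\rceil$ and $r=\varepsilon/(2N^5)$. Given $\theta$, the events that $|\gamma-h|\le r$ at the peak of $b_j$, for $j\le N$, are independent. Each has probability at most $\frac12$.

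Therefore, with probability at least $1-n2^{-N}\ge1-1/n$, every observation is farther than $r\asymp(\log n)^{-5}$ from $h$ somewhere on $0\le x\le1$. This applies to the deepest observation under any depth.

## 4. Extension to contaminated samples

Robustness can be recovered by the familiar device of clipping to a central region. Let $n$ be odd, let $1\le k\le(n+1)/2$, and let $\gamma_{(1)}\le\dots\le\gamma_{(n)}$ be the pointwise order statistics. For minimal samples put

$$T_k=\min\{\max\{M,\gamma_{(k)}\},\gamma_{(n+1-k)}\}.$$

For other samples let $T_k$ be the pointwise median.

**Proposition 3.** *$T_k$ is a center on $G^n$. If fewer than $k$ curves are replaced by arbitrary warpings, it stays in the band of the remaining curves.*

*Let $k=\lceil n/2-n^{2/3}\rceil$. Assume either Example 1, or (A1)–(A3) together with $F(x,M_P(x))=\frac12$ for all $x$. Then, on any compact subset of $(0,1)$, $T_k=M_n$ with probability tending to one.*

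**Proof.** Pointwise maxima and minima commute with composition and are exchanged by inversion. This gives (2) and (3). With fewer than $k$ replacements, both $\gamma_{(k)}$ and $\gamma_{(n+1-k)}$ lie in the stated band.

Under either assumption, the number of $i$ with $\gamma_i(t)\le M_n(t)$ is $n/2+O_P(\sqrt n)$, uniformly on compact sets. In Example 1 this is the usual statement about $\bar\theta$. In the other case it follows from Theorem 3(c), the Lipschitz continuity of $F$, and (E1) in Appendix C. So, with probability tending to one, at least $k$ curves lie on each side of $M_n(t)$ throughout the compact set. □

The condition on $F$ holds whenever $\gamma^{-1}$ has the same law as $\gamma$. In that case uniqueness gives $M_P=M_P^{-1}$, so $M_P=\mathrm{id}$, and symmetry gives $F(x,x)=\frac12$.

## 5. Conclusion and discussion

The composition and inverse properties are compatible with averaging and with full Gaussian efficiency. After clipping, they are also compatible with a fraction of outliers tending to one half. By Theorem 1, any center that improves on the pointwise median must give up both monotonicity and uniform continuity.

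We have shown only that the sample balanced mean is a homeomorphism, and we make no claim about its differentiability or its Fisher–Rao error. The population mean in Theorem 3 is $C^1$ on $(0,1)$, and the iterates in Theorem 2(d) belong to $\Gamma$ when the data do. We have not studied the speed of that iteration or the effect of alignment error.

## Appendix A. Proof of Theorem 1

Consider triples $(\boldsymbol\gamma,t,y)$ with $\boldsymbol\gamma\in D$, $t,y\in(0,1)$, and $y$ different from $T(\boldsymbol\gamma)(t)$ and from every $\gamma_i(t)$. Put $A=\{i:\gamma_i(t)>y\}$. We claim that $|A|$ determines whether $T(\boldsymbol\gamma)(t)>y$.

Suppose not. After a permutation and compositions on both sides, we obtain two samples with the same $t$, $y$ and $A$, and

$$T(\boldsymbol\gamma)(t)>y>T(\boldsymbol\gamma')(t).\tag{7}$$

*Uniformly continuous case.* Choose $a_k,b_k\in\Gamma$ with $a_k\to t$ on $(0,1)$, $b_k\to0$ on $[0,y)$ and $b_k\to1$ on $(y,1]$, pointwise. If $h\in G$ and $h(t)>y$, then $b_k\circ h\circ a_k\to1$ on $(0,1)$. Its rotated graph then converges uniformly to $s\mapsto\min(s,\sqrt2-s)$. If $h(t)<y$, the limit is the negative of this function.

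So the distance between the two transformed samples tends to 0. By (7), the distance between their centers tends to $\sqrt2$. This is a contradiction.

*Monotone case.* Let all $2n$ curves have derivatives in $[1/L,L]$. Choose $\eta>0$ small enough that

$$\gamma_i(t+\eta)<y-\eta\quad(i\notin A),\qquad \gamma_i'(t-\eta)>y+\eta\quad(i\in A).$$

Choose $\eta'>0$ with $L^2\eta'<1-t-\eta$. Let $a$ be a high iterate of the diffeomorphism $u\mapsto u-\frac12u(1-u)(u-t)^2$. Let $b$ be a high iterate of the same map with $y$ in place of $t$.

Then $a,b\le\mathrm{id}$, $a(t)=t$ and $b(y)=y$. Points of $(0,1)$ below the interior fixed point tend to 0 under iteration, and points above it tend to that fixed point. The endpoint 0 attracts geometrically and the endpoint 1 repels geometrically. We may therefore assume

$$a(u)\le u/L^2\ \text{ on }[0,t-\eta],\qquad a(1-\eta')\le t+\eta,\qquad 1-a(u)\ge L^2(1-u)\ \text{ on }[1-\eta',1],$$

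$$b(y-\eta)\le(t-\eta)/L,\qquad b(\gamma_i(t+\eta))\le y+\eta\ \text{ for all }i.$$

Put $\tilde\gamma_i=b\circ\gamma_i\circ a$. Then $\tilde\gamma_i\le\gamma_i'$, as follows.

- For $u\le t-\eta$, we have $\tilde\gamma_i(u)\le u/L\le\gamma_i'(u)$.
- For $u\ge1-\eta'$, we have $1-\tilde\gamma_i(u)\ge L(1-u)\ge1-\gamma_i'(u)$.
- For the remaining $u$ and $i\in A$, we have $\tilde\gamma_i(u)\le y+\eta\le\gamma_i'(u)$.
- For the remaining $u$ and $i\notin A$, we have $\tilde\gamma_i(u)\le(t-\eta)/L\le\gamma_i'(u)$.

Monotonicity gives $T(\boldsymbol\gamma')(t)\ge b(T(\boldsymbol\gamma)(t))>y$, contradicting (7). This proves the claim.

We can now write $\mathbf 1\{T(\boldsymbol\gamma)(t)>y\}=w(|A|)$. Varying $y$ for a sample with distinct values shows that $w$ is defined on all of $\{0,\dots,n\}$ and is nondecreasing. Passing to the triple $(\boldsymbol\gamma^{-1},y,t)$ and using (3) gives $w(n-j)=1-w(j)$. Hence $n$ is odd and $w(j)=\mathbf 1\{j>n/2\}$. This identifies $T(\boldsymbol\gamma)(t)$ as the median. □

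## Appendix B. Proofs of the properties of the balanced mean

### B.1. Proof of Proposition 1

The group in Definition 3 has no common fixed point in $(0,1)$. The infimum of an orbit is a common fixed point, so every orbit accumulates at 0. The slopes at 0 of the group elements form a dense subgroup of $(0,\infty)$.

Pick an element $f$ with slope $\rho<1$ at 0. By Sternberg (1957), a $C^2$ contraction of this kind is linear in some $C^1$ chart, say $f(u)=\rho u$ on $[0,\varepsilon)$.

Let $Z$ be the closure of an orbit in $(0,1)$, and take $u\in Z\cap(0,\varepsilon)$. Let $h$ be a group element with slope $s$ at 0, where $su<\varepsilon$. For large $k$,

$$f^{-k}\circ h\circ f^k(u)=\rho^{-k}h(\rho^ku)\longrightarrow su.$$

Thus $Z\supset(0,\varepsilon)$. Every orbit meets this interval and $Z$ is invariant, so $Z=(0,1)$. □

### B.2. Proof of Theorem 2

We identify $(0,1)$ with $\mathbb R$ and use the following results of Deroin et al. (2013). Let $\mu$ be a finitely supported, inversion invariant law on the increasing homeomorphisms of $\mathbb R$. Suppose that the group generated by its support has all orbits dense. Then:

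1. There is a nonzero Radon measure $\alpha$ with $\mu*\alpha=\alpha$, unique up to a factor (their Theorems 5.1 and 6.5).
2. Its distribution function $\varphi$ is a homeomorphism of $\mathbb R$, and $\int\varphi\circ h\,d\mu(h)=\varphi$ (their Lemmas 4.1 and 6.3, and Theorems 6.5 and 8.1).
3. Some compact interval is almost surely visited infinitely often by the $\mu$-walk, from every starting point (their Theorem 4.3).

Take $\mu$ to be the law of $\gamma_j^{-1}\circ\gamma_i$, with $i,j$ independent and uniform.

*(a)* With $\varphi$ as in item 2, define $\psi$ by the second equation of (4). The first equation then holds. Conversely, (4) implies $\int\varphi\circ h\,d\mu=\varphi$, so $d\varphi$ is stationary by the symmetry of $\mu$. Item 1 determines $\varphi$ up to an affine map, and $\varphi$ determines $\psi$.

*(b)* Composition and inversion replace the group in Definition 3 by a conjugate, so they preserve minimality. If $(\varphi,\psi)$ are clocks for $\boldsymbol\gamma$, then $(\varphi\circ h,\psi)$ are clocks for $\boldsymbol\gamma\circ h$, and $(\psi,\varphi)$ are clocks for $\boldsymbol\gamma^{-1}$. This gives (2) and (3). Permutation invariance is clear. The band property follows from $\psi\circ M=\frac1n\sum_i\psi\circ\gamma_i$.

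*(c) and (d).* Both follow from one compactness statement. Let $\boldsymbol\gamma^k\to\boldsymbol\gamma$, with associated laws $\mu_k$. Let $I$ be a compact interval with nonempty interior. Let $\alpha_k$ be Radon measures with

$$\alpha_k(I)=1,\qquad \epsilon_k=\|\alpha_k-\mu_k*\alpha_k\|_{TV}\to0.$$

We claim that $\alpha_k\to\alpha/\alpha(I)$ vaguely.

For a word $w$ of length $m$ in the maps $\gamma_j^{-1}\circ\gamma_i$, let $w_k$ be the same word for $\boldsymbol\gamma^k$. Then

$$n^{-2m}\alpha_k(w_kI)\le(\mu_k^{*m}*\alpha_k)(I)\le1+m\epsilon_k.$$

By minimality, any compact set is covered by the interiors of finitely many intervals $wI$. For large $k$ it is covered by the corresponding $w_kI$. So $(\alpha_k)$ is locally bounded. Every vague limit is $\mu$-stationary and gives $I$ mass at least 1. It is therefore a multiple of the atomless measure $\alpha$, and gives $I$ mass exactly 1. This proves the claim.

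The affinely normalized distribution functions of $\alpha_k$ thus converge locally uniformly to a clock $\varphi$. The second equation of (4) transfers this convergence to $\psi$. The corresponding means converge pointwise, hence uniformly on $[0,1]$ by monotonicity.

For (c), apply this to the stationary measures of $\mu_k$. For (d), take $\boldsymbol\gamma^k=\boldsymbol\gamma$ and note that $d\varphi_k=\sum_{m=0}^k\mu^{*m}*d\varphi_0$. Hence $\|d\varphi_k-\mu*d\varphi_k\|_{TV}\le2$. For $I$ as in item 3 we have $d\varphi_k(I)\to\infty$. The claim applies to $\alpha_k=d\varphi_k/d\varphi_k(I)$. □

### B.3. Proof of Proposition 2

Work in the logit scale, and let $\boldsymbol\gamma$ consist of the translations by $0,\dots,0,1$. It is a limit of minimal samples of translations. By (6), a continuous extension $T$ would satisfy $T(\boldsymbol\gamma)(x)=x+1/n$.

The map $h(x)=x+\frac1{10}\sin2\pi x$ commutes with every $\gamma_i$. Choose $h_k\in\Gamma$ converging to $h$ in $G$. Then $h_k\circ\boldsymbol\gamma\circ h_k^{-1}\to\boldsymbol\gamma$. Equivariance and continuity force $h$ to commute with $x\mapsto x+1/n$, which is false. □

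## Appendix C. Proof of Theorem 3

We work in the logit scale. The constants $C$ and $\kappa>0$ depend only on $P$ and on a fixed radius $R$.

Let $S=\mathbb R\times\{1,2\}$ and $S_L=[-L,L]\times\{1,2\}$. We call the first coordinate the position. Define a Markov kernel on $S$ by

$$Kh(x,1)=E\,h(\gamma(x),2),\qquad Kh(y,2)=E\,h(\gamma^{-1}(y),1),$$

and let $(Z_k)$ be its chain. A function $h$ is *harmonic* where $Kh=h$. We regard a pair $(\varphi,\psi)$ as one function on $S$, so that the balance equations say it is harmonic.

Let $K_n$ and $F_n$ be the empirical versions of $K$ and $F$. Put $\nu_n=\sqrt n(F_n-F)$, which vanishes for $|x-y|>B$.

### C.1. Empirical process bounds and minimality

The indicator $\mathbf 1\{\gamma(x)\le y\}$ is monotone in $x$ and in $y$, and $F$ is Lipschitz. For $x\in[j,j+1]$, a grid of mesh $\epsilon^2$ therefore gives $O(\epsilon^{-4})$ brackets of $L^2$ size $O(\epsilon)$, uniformly in $j$. The bracketing theorems (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35) give:

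- **(E1)** $E\sup_{x\in[j,j+1],\,y}|\nu_n(x,y)|\le C$ for all $j$ and $n$.
- **(E2)** $\nu_n$ is asymptotically uniformly equicontinuous in probability on compact sets.

Hoeffding's inequality on a grid of fixed mesh, with the Borel–Cantelli lemma, gives:

- **(E3)** $\sup_{|x|\le n,\,y}|F_n(x,y)-F(x,y)|\to0$ almost surely.

By (A3), the slope condition of Proposition 1 holds almost surely. Also, $\gamma_1$ and $\gamma_2$ almost surely have different slopes at both endpoints, so they meet only within a compact set of $x$. A point common to all $n$ curves would make $F_n(x,\cdot)$ jump from 0 to 1, which (E3) excludes for large $n$. So the sample is eventually minimal.

### C.2. Bounds on the clocks

Put $\delta=c_0/4$. Normalize all clocks by $\varphi(0)=0$ and $\varphi(1)=1$.

**Lemma 1.** *There are $\epsilon_0,R_0,C>0$ with the following property. Let $Q$ satisfy (A1) and have balanced clocks $(\varphi,\psi)$. Suppose that $|F_Q-F|\le\epsilon_0$ for $|x|\le L+R_0$, where $L\ge1$. Then the increments of $\varphi$ and $\psi$ over intervals of length $\delta$ in $[-L,L]$ lie in $[1/C,C]$.*

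**Proof.** Let $\alpha=d\varphi$, $\beta=d\psi$ and $\epsilon_0=c_0\delta/4$. For $I=[a,a+\delta]$, the balance equations give

$$\alpha(I)=\int\{F_Q(a,v)-F_Q(a+\delta,v)\}\,d\beta(v),\qquad \beta(I)=\int\{F_Q(u,a+\delta)-F_Q(u,a)\}\,d\alpha(u).$$

Both integrands are nonnegative. By (A2), they are at least $c_0\delta/2$ within distance $2\delta$ of $I$. Take $R_0$ large and iterate these bounds. For $|x|\le L$, the $\alpha$- and $\beta$-masses of all intervals of length $\delta$ within distance $2B$ of $x$ are then comparable to $m(x)=\alpha[x,x+\delta]$.

To compare distant points we use a conserved area, adapted from the zero-drift argument of Deroin et al. (2013). Consider the region bounded by the graph of $\gamma$ and the horizontal and vertical lines through $(x,y)$. By Fubini's theorem, its expected $\alpha\otimes\beta$-area is

$$V(x,y)=E_Q\int_{\gamma^{-1}(y)}^x\{\psi(\gamma(u))-\psi(y)\}\,d\varphi(u)=E_Q\int_{\gamma(x)}^y\{\varphi(\gamma^{-1}(v))-\varphi(x)\}\,d\psi(v).$$

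The first formula and the first balance equation give

$$V(x',y)-V(x,y)=\int_x^{x'}\{\varphi(u)-\psi(y)\}\,d\varphi(u).$$

The second formula gives the analogous identity in $y$. Hence

$$V(x,y)-\tfrac12\{\varphi(x)-\psi(y)\}^2=V_0$$

is constant.

By (A1), $V_0\le V(x,x)\le\alpha[x-B,x+B]\,\beta[x-B,x+B]\le Cm(x)^2$.

For the reverse bound take $y=\psi^{-1}(\varphi(x))$. Then $|y-x|\le B$ and $V_0=V(x,y)$.

- If $y\ge x$, the region contains $(x,x+\delta)\times(y-\delta,y)$ on the event $\gamma(x+\delta)\le x-\delta$.
- If $y<x$, it contains $(x-\delta,x)\times(y,y+\delta)$ on the event $\gamma(x-\delta)>x+\delta$.

Each event has $Q$-probability at least $2c_0\delta-\epsilon_0$. Thus $V_0\ge m(x)^2/C$.

It follows that $m(x)\asymp m(0)\asymp\alpha[0,1]=1$ for $|x|\le L$. □

Let $H_n=(\varphi_n,\psi_n)$ be the sample clocks. By (E3), Lemma 1 applies to them with $L=n-R_0$, almost surely for large $n$. Since $\psi_n(-B)\le0\le\psi_n(B)$, it also gives $|H_n|\le C(1+|x|)$ on that range.

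Put $r_n=H_n-KH_n=(K_n-K)H_n$. Integration by parts gives

$$r_n(x,1)=-\int(F_n-F)(x,v)\,d\psi_n(v),\qquad r_n(y,2)=\int(F_n-F)(u,y)\,d\varphi_n(u).\tag{8}$$

So $r_n\to0$ locally uniformly, almost surely. By Helly's selection theorem and dominated convergence, every subsequence of $(H_n)$ has a further subsequence converging pointwise to a harmonic function. The limit is nondecreasing on each sheet, and all its $\delta$-increments lie in $[1/C,C]$.

For any nondecreasing pair $H=(\varphi,\psi)$, condition (A2) shows that $KH$ is $C^1$, with

$$\frac{d}{dx}KH(x,1)=-\int\partial_xF(x,v)\,d\psi(v),\qquad \frac{d}{dy}KH(y,2)=\int\partial_yF(u,y)\,d\varphi(u).\tag{9}$$

Each limit is therefore $C^1$, with derivative bounded above and away from zero. In particular it is a pair of balanced clocks for $P$. From now on we fix one such pair $\ell=(\varphi,\psi)$.

### C.3. Harmonic functions are nearly affine

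The next proof uses the standard boundary Harnack argument for ratios of harmonic functions.

**Lemma 2.** *Let $L\ge R$. If $h$ is measurable, $|h|\le1$ on $S_{L+B}$, and $h$ is harmonic on $S_L$, then there are $a,b\in\mathbb R$ with*

$$|h-a-b\ell|\le Ce^{-\kappa L}\quad\text{on }S_R.$$

**Proof.** We may assume that $L$ is large.

*Harnack inequality.* Let $z,z'$ lie in the layer $Y_r=[r,r+B]\times\{1,2\}$. The one-step law from $z$ has a bounded density, supported on positions in $[r-B,r+2B]$. By (A2), the $j$-step law from $z'$ has a density bounded below on that set, for some bounded $j$ of the appropriate parity. Hence there are $R_1\ge B$ and $C_1>1$ such that $w(z)\le C_1w(z')$ whenever $w$ is nonnegative and harmonic at all positions within $R_1$ of $r$.

*Decay of oscillation.* Let $\tau$ be the exit time from $S_L$, which is almost surely finite by (A2). Put

$$u(z)=P_z(\text{exit to the right}),\qquad h_+(z)=E_z[h(Z_\tau);\ \text{exit to the right}].$$

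Both functions are harmonic on $S_L$ and vanish to the left of $-L$. Also $u>0$ on $S_L$ and $|h_+|\le u$. Let $\omega(r)$ be the oscillation of $h_+/u$ over positions in $[-L,r]$.

Fix $0\le r\le L-R_1$. Let $m$ and $m'$ be the infimum and supremum of $h_+/u$ over positions in $[-L,r+R_1]$. Apply the Harnack inequality to $u$, $h_+-mu$ and $m'u-h_+$. On $Y_r$, each of $h_+/u-m$ and $m'-h_+/u$ then has supremum at most $C_1^2$ times its infimum. Adding these two inequalities bounds the oscillation of $h_+/u$ on $Y_r$ by

$$\vartheta\,\omega(r+R_1),\qquad \vartheta=\frac{C_1^2-1}{C_1^2+1}<1.$$

Now start the chain to the left of $Y_r$, and stop it on entering $Y_r$ or leaving $S_L$. It cannot jump over $Y_r$. Optional stopping shows that $h_+/u$ at the starting point lies between its infimum and supremum on $Y_r$. Hence $\omega(r)\le\vartheta\,\omega(r+R_1)$. Iterating gives $\omega(R)\le Ce^{-\kappa L}$.

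*Conclusion.* The same argument applies to exits to the left. Therefore, on $S_R$,

$$h=a_-+(a_+-a_-)u+O(e^{-\kappa L}).\tag{10}$$

Here $a_\pm\in[-1,1]$ are the conditional means of $h(Z_\tau)$ given the exit side, for the chain started at $(0,1)$.

Apply (10) also to $\ell/L$, which is bounded on $S_{L+B}$ uniformly in $L$. For this function $a_+-a_-$ is bounded away from zero, because the derivative of $\ell$ is. So $u$ is within $O(e^{-\kappa L})$ of an affine function of $\ell$ on $S_R$. Substituting into (10) proves the lemma. □

Any pair of balanced clocks for $P$ has at most linear growth, by Lemma 1 with $Q=P$. Divide it by $CL$, apply Lemma 2, and let $L\to\infty$. It is then an affine function of $\ell$ on every $S_R$, and the normalization makes it equal to $\ell$. This proves (a).

In particular, all subsequential limits of $H_n$ equal $\ell$. So $H_n\to\ell$ locally uniformly, almost surely. Hence $M_n\to M_P$ pointwise, and uniformly on $[0,1]$ by monotonicity. This proves (b).

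### C.4. Linearization

Fix $|x|\le R$. Put $y=M_P(x)$, $z_1=(x,1)$ and $z_2=(y,2)$. Both points lie in $S_{R+B}$, and $\ell(z_1)=\ell(z_2)$. So the affine term in Lemma 2, used with radius $R+B$, cancels from $h(z_1)-h(z_2)$. All bounds below are uniform in $|x|\le R$.

For integers $L\ge R+B$, let $\tau_L$ be the exit time from $S_L$. Define

$$\mathcal G_Lq(z)=E_z\sum_{k<\tau_L}q(Z_k),\qquad \Lambda_x^L(q)=\mathcal G_Lq(z_1)-\mathcal G_Lq(z_2).$$

The martingale $\ell(Z_k)$ has conditional variances bounded below, because its transition densities are bounded. It is $O(L)$ up to time $\tau_L$. Hence $E_z\tau_L\le CL^2$, and $\Lambda_x^L$ is a finite signed measure on $S_L$.

For locally bounded $h$, the function $h-\mathcal G_L(h-Kh)$ equals $z\mapsto E_zh(Z_{\tau_L})$, which is harmonic on $S_L$. Lemma 2 gives

$$\big|h(z_1)-h(z_2)-\Lambda_x^L(h-Kh)\big|\le Ce^{-\kappa L}\sup_{S_{L+B}}|h|.\tag{11}$$

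Similarly, $\mathcal G_{L+1}q-\mathcal G_Lq$ is harmonic on $S_L$ and bounded by $CL^2\|q\|_\infty$. So

$$\|\Lambda_x^{L+1}-\Lambda_x^L\|_{TV}\le CL^2e^{-\kappa L}.$$

Thus $\Lambda_x^L$ converges to a finite signed measure $\Lambda_x$. Since $\Lambda_x^j$ is supported in $S_j$, summing these bounds gives, uniformly in $L$ and $j\ge0$,

$$\|\Lambda_x-\Lambda_x^L\|_{TV}\le Ce^{-\kappa L/2},\qquad \|\Lambda_x^L\|_{TV}\le C,\qquad |\Lambda_x^L|(S\setminus S_j)\le Ce^{-\kappa j/2}.\tag{12}$$

Apply (11) to $H_n$ with $L_n=\lceil2\kappa^{-1}\log n\rceil$. Almost surely,

$$\sqrt n\,\{\varphi_n(x)-\psi_n(y)\}=\Lambda_x^{L_n}(\sqrt n\,r_n)+o(1).\tag{13}$$

We next replace $r_n$ by $\bar r_n=(K_n-K)\ell=\frac1n\sum_i\xi_{\gamma_i}$, where

$$\xi_\gamma(u,1)=\psi(\gamma(u))-\varphi(u),\qquad \xi_\gamma(v,2)=\varphi(\gamma^{-1}(v))-\psi(v).$$

These functions have mean zero and are uniformly bounded. Formula (8) holds for $\bar r_n$ with $\ell$ in place of $H_n$.

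On each fixed $S_N$, we have $\sqrt n(r_n-\bar r_n)\to0$ uniformly in probability. To see this, use (E2) to replace $\nu_n$ in (8) by a step function on a fixed fine grid. Then use (E1) and the locally uniform convergence $H_n\to\ell$.

On the shell $S_{j+1}\setminus S_j$, for $j<L_n$, Lemma 1 and (8) bound both $\sqrt n|r_n|$ and $\sqrt n|\bar r_n|$ by $CW_{n,j}$. Here $W_{n,j}$ is the supremum of $|\nu_n|$ over first arguments within $B+1$ of $\pm j$, and $EW_{n,j}\le C$ by (E1). By (12), the contribution from outside $S_N$ is at most

$$C\sum_{j\ge N}e^{-\kappa j/2}W_{n,j}.$$

Its expectation tends to zero as $N\to\infty$, uniformly in $n$.

Finally, (12) gives $(\Lambda_x^{L_n}-\Lambda_x)(\sqrt n\,\bar r_n)=O(n^{-1/2})$. So (13) becomes

$$\sqrt n\,\{\varphi_n(x)-\psi_n(y)\}=\frac1{\sqrt n}\sum_i\Lambda_x(\xi_{\gamma_i})+o_P(1).\tag{14}$$

The same bounds show that the supremum of either side over $|x|\le R$ is $O_P(1)$.

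It remains to invert $\psi_n$, which need not be differentiable. Put $y_n=M_n(x)$, so that $\varphi_n(x)=\psi_n(y_n)$ and $y_n\to y$. Since $H_n=KH_n+r_n$,

$$\varphi_n(x)-\psi_n(y)=\{KH_n(y_n,2)-KH_n(y,2)\}+\{r_n(y_n,2)-r_n(y,2)\}.$$

By (9) and $H_n\to\ell$, the derivative of $KH_n(\cdot,2)$ converges locally uniformly to $\dot\psi$. So the first bracket is $(\dot\psi(y)+o(1))(y_n-y)$. By (8) and (E2), the second is $o_P(n^{-1/2})$. Combining this with (14),

$$\sqrt n\,\{M_n(x)-M_P(x)\}=\frac1{\sqrt n}\sum_{i=1}^n\frac{\Lambda_x(\xi_{\gamma_i})}{\dot\psi(M_P(x))}+o_P(1),$$

uniformly in $|x|\le R$, and both sides are uniformly $O_P(1)$. The summands are bounded and have mean zero. The delta method returns us to the original time scale and proves (c). □
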